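\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Identifying Shallow Neural Networks by Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia and Xu proved that a single finite set of samples identifies all irreducible shallow networks with $m$ neurons and sigmoid or hyperbolic tangent activation. We derive this theorem from Rolle's theorem alone, by showing that every Cartesian grid with $4^m$ nodes per axis is such a set. The proof does not use irreducibility, linear independence of neurons, or the stratification of analytic sets. One further short argument recovers the smaller sampling set of Xia and Xu and reduces its size.

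We also give short proofs of their two sampling theorems for ReLU networks. In the positive one, their $(2m+2)md$ samples in $\R^d$ are replaced by at most $(2m+2)\min\{d+1,md\}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
A polynomial on $\R^d$ of degree less than $M$ in each variable is determined by its values on any grid $Z^d$ with $\#Z=M$. To see this, one need not recover its coefficients: it is enough to count roots in one coordinate after another. We shall apply the same reasoning to a set of functions that is not a linear space.

Fix integers $m,d\geq 1$ and an activation function $\sigma:\R\to\R$. Let $V_m$ be the set of \emph{shallow networks with $m$ neurons},
\begin{equation}\label{eq:net}
f(\vx)=\sum_{k=1}^m s_k\,\sigma(\langle \va_k,\vx\rangle+b_k)+c,
\qquad \va_k\in\R^d,\quad b_k,s_k,c\in\R .
\end{equation}
Zero weights are allowed, so $V_m$ contains all narrower networks. The network \eqref{eq:net} is \emph{irreducible} if the same function cannot be written with fewer neurons. As in \cite{XX}, we call it \emph{analytic} if $\sigma$ is $\tanh$ or $\mathrm{Sigmoid}(u)=(1+e^{-u})^{-1}$, and a \emph{ReLU network} if $\sigma(u)=\max\{u,0\}$.

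\begin{defi}
A set $\cX\subseteq\R^d$ \emph{determines} $V_m$ if any two members of $V_m$ that agree on $\cX$ agree on all of $\R^d$.
\end{defi}

Xia and Xu \cite{XX} studied the following question for irreducible networks.

\begin{question}\label{Q}
Is $V_m$ determined by some finite set?
\end{question}

Their main theorem \cite[Theorem 2.5]{XX} says that, for analytic networks, there is a finite set on which no two different irreducible members of $V_m$ agree. Our purpose is to give a simpler proof of it.

\subsection{Our Contribution}

\subsubsection{Shallow Analytic Networks}
Theorem \ref{th:grid} is the main theorem of \cite{XX}, with the irreducibility hypothesis removed and with a grid as the sampling set. Section \ref{sec:grid} contains its entire proof. The idea is that the theorem asserts an equality of \emph{functions}, so the parameters of the two networks never have to be compared.

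The grid is in general much larger than the set constructed in \cite{XX}. To obtain that quantitative information as well, we show in Theorem \ref{th:lines} that their set determines $V_m$, and that for $d\geq2$ a fraction of about $1/(2m)$ of it already does so.

\subsubsection{Shallow ReLU Networks}
Theorem \ref{th:relu} treats the two companion sampling theorems \cite[Theorems 2.2 and 2.3]{XX}. A Cartesian product again shortens the argument, and it makes the number of samples linear rather than quadratic in $m$. This part is independent of the rest of the paper. We neither use nor reprove the reducibility criterion \cite[Theorem 2.1]{XX}.

\subsection{Related Works}

\subsubsection{Explicit Sampling Sets}
The proof in \cite[Section 6]{XX} rests on three lemmas: the linear independence of sigmoids, obtained from series expansions and an argument with primes; a bound on the number of zeros of a univariate network; and a separation property of full spark frames. These are used to match first the inner and then the outer weights of the two networks. For Theorem \ref{th:grid} we keep one idea of Xia and Xu, from the proof of \cite[Lemma 6.2]{XX}: clearing denominators turns a network into a sum of exponentials.

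The other ingredients are classical. The zero count for exponential sums is in \cite[Part V]{PS}. The induction over coordinates is the usual one for polynomials \cite[Lemma 2.1]{Alon}, and grids are standard sampling sets for multivariate exponential sums \cite{KPRO}. What we add is the observation that these ingredients suffice.

\subsubsection{Generic Sampling Sets}
Sontag \cite[Theorem 2]{Sontag} proved that almost every choice of $2r+1$ points determines an analytic family with $r$ parameters. This also follows from the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym \cite{AGARD}, which was recently applied to network identification by Sarangi et al.\ \cite[Theorem 1]{SSDMD} and by Grohs and Tr\"odler \cite[Corollary 1.6]{GT}. With $r=m(d+2)+1$, these results answer Question \ref{Q} for analytic networks with far fewer points than we use. Their proofs, however, depend on the dimension theory of semianalytic or subanalytic sets, and they do not exhibit any particular sampling set.

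\subsubsection{Identification from Singularities}
The linear independence of $\tanh$ neurons is due to Sussmann \cite{Sussmann}. We need it only for the refined count in Theorem \ref{th:lines}, and we include the known proof by complex poles; see \cite{ASM,Fefferman} for this method. For ReLU networks, locating hyperplanes from breakpoints along lines is used in \cite{RK,XX}, and the choice of two samples on each affine piece comes from \cite{XX}. Our change is to use $d+1$ parallel lines in place of $md$ lines in general position.

\section{Main Results}

\subsection{Shallow Analytic Networks}
Here $\sigma$ is $\mathrm{Sigmoid}$ or $\tanh$.

\begin{theorem}\label{th:grid}
Let $Z$ be any set of $4^m$ real numbers. Then the grid $Z^d$ determines $V_m$. In particular, two irreducible analytic networks with $m$ neurons that agree on $Z^d$ agree on $\R^d$.
\end{theorem}
\begin{proof}
See Section \ref{sec:grid}.
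\end{proof}

A family of vectors in $\R^d$ has \emph{full spark} if any $d$ of its members are linearly independent. The Vandermonde vectors $\vv_j=(1,j,\ldots,j^{d-1})$ are an example.

\begin{theorem}\label{th:lines}
Let $Z$ be any set of $4^m$ real numbers, and let $\vv_1,\ldots,\vv_N\in\R^d$ have full spark, where $N\geq(4m-1)(d-1)+1$. Then the set
\[
\cX=\{z\vv_j:\ z\in Z,\ 1\leq j\leq N\}
\]
determines $V_m$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lines}.
\end{proof}

\begin{remark}
The construction in \cite{XX} is the case $N=\binom{4m}{2}(d-1)+1$. It is covered by Theorem \ref{th:lines} because $\binom{4m}{2}=2m(4m-1)$.
\end{remark}

\subsection{Shallow ReLU Networks}
Here $\sigma(u)=\max\{u,0\}$. The answer to Question \ref{Q} is now negative, but samples adapted to a given network can still identify it.

\begin{theorem}\label{th:relu}
\leavevmode
\begin{enumerate}[{\rm (i)}]
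\item For every finite $\cX\subseteq\R^d$, there are two different irreducible members of $V_m$ that agree on $\cX$.
\item Let $f$ be given by \eqref{eq:net}, where $s_k\va_k\neq\boldsymbol 0$ for all $k$ and the $m$ hyperplanes $\{\vx:\langle\va_k,\vx\rangle+b_k=0\}$ are distinct. Then there is a set $\cX\subseteq\R^d$ with
\[
\#\cX\leq(2m+2)\min\{d+1,\,md\}
\]
such that every $g\in V_m$ that agrees with $f$ on $\cX$ equals $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:relu}.
\end{proof}

\section{Proof of Theorem \ref{th:grid}}\label{sec:grid}

We start with the classical zero count.

\begin{lem}\label{lem:rolle}
Let $h(t)=\sum_{j=1}^M c_je^{\lambda_jt}$ with $c_j,\lambda_j\in\R$. If $h$ has $M$ distinct real zeros, then $h\equiv0$.
\end{lem}
\begin{proof}
The case $M=1$ is clear. For $M>1$, the derivative of $e^{-\lambda_Mt}h(t)$ is a sum of the same form with $M-1$ terms, and it has $M-1$ distinct zeros by Rolle's theorem. By induction it vanishes identically. Thus $e^{-\lambda_Mt}h(t)$ is constant, and the constant is $0$.
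\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}]
Let $f,g\in V_m$ agree on $Z^d$. Since $\mathrm{Sigmoid}(u)=\frac12+\frac12\tanh\frac u2$, for either activation we can write
\begin{equation}\label{eq:F}
F:=f-g=w_0+\sum_{k=1}^n w_k\tanh\ell_k
\end{equation}
with $n=2m$, real numbers $w_k$, and affine functions $\ell_k:\R^d\to\R$. Clearing denominators gives
\[
F\cdot\prod_{k=1}^n\big(e^{\ell_k}+e^{-\ell_k}\big)
=\sum_{\epsilon\in\{-1,1\}^n}\Big(w_0+\sum_{k=1}^n\epsilon_kw_k\Big)\,
e^{\epsilon_1\ell_1+\cdots+\epsilon_n\ell_n}.
\]
Along any line $t\mapsto\vu+t\vv$, the right-hand side is a sum as in Lemma \ref{lem:rolle} with $2^n=4^m$ terms, and the product on the left is positive. Hence \emph{if $F$ vanishes at $4^m$ points of a line, it vanishes on the whole line.}

Suppose that $F$ vanishes on $\R^{i-1}\times Z\times Z^{d-i}$, as it does for $i=1$. Applying the last statement to lines parallel to the $i$-th axis, we find that $F$ vanishes on $\R^{i-1}\times\R\times Z^{d-i}$. After the steps $i=1,\ldots,d$, it vanishes on $\R^d$.
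\end{proof}

\section{Proof of Theorem \ref{th:lines}}\label{sec:lines}

Call an expression $w_0+\sum_{k=1}^nw_k\tanh\ell_k$ \emph{reduced} if $w_1,\ldots,w_n$ are nonzero, each affine function $\ell_k$ is nonconstant, and $\ell_k\neq\pm\ell_l$ for $k\neq l$. Since $\tanh$ is odd, any expression can be reduced without increasing $n$: absorb the constant terms into $w_0$, merge terms whose arguments agree up to sign, and delete terms with zero coefficient. The next lemma is a form of \cite[Lemma 1]{Sussmann}.

\begin{lem}\label{lem:pole}
A reduced expression $w_0+\sum_{k=1}^nw_k\tanh(\alpha_kt+\beta_k)$ with $n\geq1$ does not vanish identically on $\R$.
\end{lem}
\begin{proof}
After changing signs and renumbering, we have $\alpha_1\geq\alpha_k>0$ for all $k$. The poles of $\tanh$ are the odd multiples of $\mathrm{i}\pi/2$, so the term $k=1$ has a pole at $t_0=(\mathrm{i}\pi/2-\beta_1)/\alpha_1$. The imaginary part of $\alpha_kt_0+\beta_k$ is $\pi\alpha_k/(2\alpha_1)\in(0,\pi/2]$. Hence the $k$-th term has a pole at $t_0$ only if $\alpha_k=\alpha_1$ and $\beta_k=\beta_1$, that is, only if $k=1$. The sum is therefore a meromorphic function with a pole. By the identity theorem, it cannot vanish on all of $\R$.
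\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lines}]
Let $f,g\in V_m$ agree on $\cX$. By the case $d=1$ of Theorem \ref{th:grid}, $F=f-g$ vanishes on each line $\R\vv_j$. Write $F$ in the form \eqref{eq:F}, reduced and with $n\leq2m$. If $n=0$, then $F$ is constant and hence zero.

Suppose that $n\geq1$. The $2n-1\leq4m-1$ affine functions
\[
\ell_1-\ell_1(\boldsymbol 0)\qquad\text{and}\qquad \ell_1\pm\ell_k\quad(2\leq k\leq n)
\]
are nonzero. By the full spark property, each of them vanishes identically on at most $d-1$ of the lines. Since $N>(4m-1)(d-1)$, there is a line $\R\vv_j$ on which none of them does. The term $k=1$ then survives when we reduce the expression for $F(t\vv_j)\equiv0$. This contradicts Lemma \ref{lem:pole}.
\end{proof}

\section{Proof of Theorem \ref{th:relu}}\label{sec:relu}

A \emph{breakpoint} of a continuous piecewise affine function on $\R$ is a point where its slope changes.

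\begin{lem}\label{lem:spline}
Let $t_0<\cdots<t_{2m+1}$, and let $\varphi,\psi:\R\to\R$ be continuous piecewise affine functions that agree at these points. Suppose that $\varphi$ has exactly $m$ breakpoints, the $k$-th lying in $(t_{2k-1},t_{2k})$, and that $\psi$ has at most $m$. Then $\psi=\varphi$.
\end{lem}
\begin{proof}
For $1\leq i\leq2m$, the interval $I_i=(t_{i-1},t_{i+1})$ contains exactly one breakpoint of $\varphi$. So the points of the graph above $t_{i-1},t_i,t_{i+1}$ are not collinear, and $\psi$ also has a breakpoint in $I_i$. The $m$ intervals with odd index are disjoint, as are the $m$ with even index. Hence $\psi$ has exactly $m$ breakpoints, and the $k$-th lies in $I_{2k-1}\cap I_{2k}=(t_{2k-1},t_{2k})$.

Number the affine pieces of each function by $k=0,\ldots,m$. The two $k$-th pieces agree at $t_{2k}$ and $t_{2k+1}$, so they are given by the same affine function. The breakpoints, being the points where consecutive pieces meet, then agree too.
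\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relu}]
(i) We move the support away from the samples, as in \cite[Section 2.3]{Sontag}. Let $R$ exceed the first coordinate of every point of $\cX$, and put $f(\vx)=\sum_{k=1}^m\sigma(x_1-R-k)$. The functions $f$ and $2f$ are different, and both vanish on $\cX$. Both fail to be differentiable on $m$ distinct hyperplanes, so neither can be written with fewer than $m$ neurons.

(ii) Choose linear coordinates $\vx=(\vy,t)\in\R^{d-1}\times\R$ whose $t$-axis is parallel to none of the $m$ hyperplanes. These are then the graphs $t=h_k(\vy)$ of distinct affine functions. Pick $\vy_0$ at which the $h_k$ take distinct values, and number them in increasing order there. Choose $t_0<\cdots<t_{2m+1}$ so that
\begin{equation}\label{eq:order}
t_{2k-1}<h_k(\vy)<t_{2k},\qquad k=1,\ldots,m,
\end{equation}
holds at $\vy=\vy_0$. Let $\vy_1,\ldots,\vy_d$ be the vertices of a nondegenerate simplex in $\R^{d-1}$ with barycenter $\vy_0$, so small that \eqref{eq:order} holds at each vertex. (For $d=1$ the simplex is a point.) Put
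\[
\cX=\{\vy_0,\ldots,\vy_d\}\times\{t_0,\ldots,t_{2m+1}\},
\]
and let $g\in V_m$ agree with $f$ on $\cX$. By Lemma \ref{lem:spline}, $g=f$ on each line $\vy=\vy_j$.

\textbf{Step 1: The hyperplanes coincide.}
On each of these lines $g$ has $m$ breakpoints, and each neuron contributes at most one. So the hyperplanes of $g$ are graphs $t=h'_k(\vy)$ of affine functions, and for every $j$ the values $h'_1(\vy_j),\ldots,h'_m(\vy_j)$ are a permutation of $h_1(\vy_j)<\cdots<h_m(\vy_j)$. Number them so that $h'_k(\vy_0)=h_k(\vy_0)$. If $h'_l=h_l$ for all $l<k$, then the affine function $h'_k-h_k$ is nonnegative at every vertex. It is zero at the barycenter, hence at every vertex, and hence everywhere. By induction, $h'_k=h_k$ for all $k$.

\textbf{Step 2: The functions coincide.}
Since $\sigma(u)=(u+|u|)/2$, we now have
\[
f-g=\sum_{k=1}^m\gamma_k\,|t-h_k(\vy)|+A(\vy,t)
\]
with $\gamma_k\in\R$ and $A$ affine. This function has no breakpoint on the line $\vy=\vy_1$, so every $\gamma_k$ is zero. Then $A$ vanishes on the lines $\vy=\vy_j$, $1\leq j\leq d$, whose affine span is $\R^d$. Thus $g=f$.

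Finally, $\#\cX\leq(2m+2)(d+1)$, and $d+1\leq md$ when $m\geq2$. When $m=1$, the line $\vy=\vy_0$ is not needed, because $h'_1=h_1$ at every vertex. The lines through the vertices carry $(2m+2)md$ samples.
\end{proof}

\end{document}
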